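\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\cnt}{\mathrm{n}}
\newcommand{\blk}{\mathfrak{b}}
\newcommand{\calB}{\mathcal{B}}
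\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparsification of the regularized magnetic Laplacian\\
with an optimal number of reweighted spanning forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spectral approximations of a regularized magnetic Laplacian $\Delta+q\I$ supported on $t$ independent determinantal multi-type spanning forests.
Let $\kappa$ and $\deff$ be the norm and the trace of $\Delta(\Delta+q\I)^{-1}$, and let $L=\log(4\deff/(\kappa\delta))$.
Fanuel and Bardenet proved that inverse leverage score weights give accuracy $1\pm\epsilon$ with probability $1-\delta$ once $t\gtrsim\kappa L/\epsilon^2$.
For these weights, that order is tight.
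We show that $t\gtrsim\kappa/\epsilon^2+L/\epsilon$ forests suffice if the weights are adjusted after sampling, and that both terms are necessary in the worst case, whatever the weights.
Each weight only has to move by a small fixed percentage, and suitable weights solve a semidefinite program.
In particular, the logarithm disappears when $\epsilon\le\kappa/L$.
The guarantee holds for every determinantal point process with a Hermitian kernel, and it appears to be new even for uniform spanning trees and for independently sampled edges.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\mathcal G$ be a connected simple graph with $n\ge2$ nodes, $m$ edges and edge weights $w_e>0$.
A $\mathrm U(1)$-connection attaches to every oriented edge $uv$ a complex number $\phi_{uv}$ of modulus one, with $\phi_{vu}=\overline{\phi_{uv}}$.
Once each edge is given an arbitrary orientation, the \emph{magnetic Laplacian} reads
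\[
\Delta=\sum_{e}w_e\,b_eb_e^*,\qquad b_{uv}=\mathrm e_u-\phi_{uv}\mathrm e_v ,
\]
where $(\mathrm e_u)$ is the canonical basis of $\C^n$.
The matrix $\Delta+q\I$, with $q\ge0$, occurs in angular synchronization and in semi-supervised learning, where one would like to replace it with a sparser matrix.
For $s\in\R^m_{\ge0}$, put $\Delta_s=\sum_e s_ew_e\,b_eb_e^*$.
We call $s$ \emph{$\epsilon$-accurate} if
\begin{equation}\label{eq:accurate}
(1-\epsilon)(\Delta+q\I)\preceq\Delta_s+q\I\preceq(1+\epsilon)(\Delta+q\I).
\end{equation}

\citet{FB22} obtain such weights from \emph{multi-type spanning forests} (MTSFs), that is, spanning subgraphs with at most one cycle per component.
They draw $t$ independent MTSFs from a determinantal point process (DPP) and take the unbiased weights
\begin{equation}\label{eq:unbiased}
\hat s_e=\frac{\cnt(e)}{t\,\ell(e)} ,
\end{equation}
where $\cnt(e)$ counts the forests containing $e$, and the \emph{leverage score} $\ell(e)$ is the probability that one forest contains $e$.
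For $\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
\kappa=\|\Delta(\Delta+q\I)^{-1}\|_\op,\qquad
\deff=\Tr\big(\Delta(\Delta+q\I)^{-1}\big),\qquad
L=\log\frac{4\deff}{\kappa\delta}.
\end{equation}
Their main result \citep[Theorem~1]{FB22} is that $\hat s$ is $\epsilon$-accurate with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:old}
t\ge 74\,\frac{\kappa L}{\epsilon^2}.
\end{equation}
No concentration inequality can improve the order of \eqref{eq:old}, because $\hat s$ does need that many forests; see \citet{KS18} and Section~\ref{sec:lower}.
In this paper, we show that the product of $\epsilon^{-2}$ and $L$ comes from the choice of weights.
A smaller batch of the same forests already supports an accurate sparsifier.

\subsection{Outline of the paper and contributions}

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:dpp} recalls the distribution of the forests.

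\paragraph*{Statistical guarantees.}
Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:guarantees}.
Let $\eta\in[\sqrt{\epsilon/\kappa},1]$. If
\begin{equation}\label{eq:new}
t\gtrsim\frac{\kappa}{\epsilon^2}+\frac{L}{\eta\,\epsilon},
\end{equation}
then, with probability at least $1-\delta$, one obtains $\epsilon$-accurate weights by multiplying each $\hat s_e$ by a suitable factor in $[1-\eta,1+\eta]$.
For a fixed $\eta$, this divides the batch size \eqref{eq:old} by a factor of order $\min\{L,\kappa/\epsilon\}$.
When $\epsilon\le\kappa/L$, a batch of $\mathcal O(\kappa/\epsilon^2)$ forests is enough, and the sparsifier has $\mathcal O(n/\epsilon^2)$ edges.
This is the size achieved by \citet{BSS12}, here with a support that is sampled without any adaptivity.

\paragraph*{The batch size is optimal.}
Proposition~\ref{prop:lower} shows that both terms of \eqref{eq:new}, including the dependence on $\eta$, are necessary up to universal constants.
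For constant $\eta$, they remain necessary even if the sampled edges may receive arbitrary weights.
The examples are unweighted regular graphs.

\paragraph*{A relative deviation bound.}
Theorem~\ref{thm:main} follows by duality from a uniform bound on positive parts of quadratic forms sampled by a DPP, proved in Section~\ref{sec:deviation}.
Its core is a Gaussian inequality, Theorem~\ref{thm:gauss}, in which the logarithm is added to the variance term instead of multiplying it.

\subsection{Limitations}

First, the gain is in the number of forests and of edges.
Our weights solve a semidefinite program, which costs more than evaluating \eqref{eq:unbiased}, and we claim no gain in running time.
Second, our universal constant is much larger than the one in \eqref{eq:old}.
Third, we do not treat adjustments smaller than $\eta=\sqrt{\epsilon/\kappa}$.
Finally, as in \eqref{eq:old}, the forests are assumed to be exact samples of the DPP.

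\subsection{Notations}

We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$, and we identify the edge set with $[m]$.
For vectors, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the sum of the moduli of the entries, and inequalities are entrywise.
For matrices, $\|\cdot\|_\op$ is the operator norm and $\preceq$ is the Loewner order.
We denote by $\calB$ the set of Hermitian $n\times n$ matrices whose eigenvalues have absolute values summing to at most $1$.
Thus $\|X\|_\op=\max_{A\in\calB}\Tr(AX)$ for Hermitian $X$.
The letters $C,C_1,C_2,\dots$ stand for universal constants.

\section{Related work}\label{sec:related}

\citet{SS11} sparsify the combinatorial Laplacian with $\mathcal O(\epsilon^{-2}n\log n)$ edges, drawn independently according to leverage scores.
The logarithm was removed by \citet{BSS12} with a deterministic construction, and \citet{LS17} reached the same size in nearly linear time for fixed $\epsilon$.
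These linear-size constructions select edges adaptively, in view of the edges already selected.

Random spanning trees were used for cut sparsification by \citet{FHHP11}.
\citet{KS18} proved that $\mathcal O(\epsilon^{-2}\log^2n)$ trees with the weights \eqref{eq:unbiased} give a spectral sparsifier, and that $\Omega(\epsilon^{-2}\log n)$ trees are needed with these weights.
\citet{KKS22} closed this gap, and \citet{FB22} extended their bound to MTSFs, with an intrinsic dimension in the logarithm.
More recently, \citet{Ercan26} obtained matrix Chernoff and Bernstein bounds for all homogeneous Lorentzian distributions from a sharp matrix entropy contraction.
All these inequalities concern sums with coefficients fixed in advance, and applied to \eqref{eq:unbiased} they are subject to the lower bound of \citet{KS18}.
To our knowledge, no bound of smaller order than \eqref{eq:old} was known for general graphs and independent trees or forests, under any weighting.

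The closest work on the side of reweighting is that of \citet{RR20}.
They show that a Gaussian vector $g$ is close in \emph{Euclidean} distance to a vector $g'$ for which $\|\sum_ig'_iA_i\|_\op$ carries no logarithmic factor, and they deduce an adaptive algorithm with logarithmically many rounds.
To keep the support and the positivity of weights that were sampled in a single round, we need closeness in every coordinate.
Theorem~\ref{thm:gauss} provides it for rank-one matrices; see Remark~\ref{rem:sup}.

Several ingredients of our proof are borrowed.
Mixed relative and additive deviation bounds, and their analysis by symmetrization with an offset, come from learning theory \citep{LLS01,LRS15}.
The use of Gaussian comparison to remove absolute values follows \citet{Tal90}, and the exponential bound in Lemma~\ref{lem:block} is a form of Tsirelson's inequality; see \citet{Vit96}.
We encode vectors by perceptron updates \citep{Nov62}, as \citet{Zhang02} does to bound covering numbers.
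Summing the cost of these updates over scales plays the role of the ellipsoid theorem of \citet{Tal14}, and replaying an exploration from a short record is in the spirit of \citet{KW82}.
We compare a batch of DPP samples with independent samples through Poisson embedding \citep{BM96}.
Product approximations of a single determinantal sample are studied by \citet{MP26}.
The main new step is Lemma~\ref{lem:decomposition}, which regroups the scales into almost orthogonal blocks.

\section{Multi-type spanning forests as a determinantal point process}\label{sec:dpp}

\begin{definition}[DPP]
Let $K$ be an $m\times m$ Hermitian matrix with $0\preceq K\preceq\I$.
A random set $\calF\subseteq[m]$ has law $\DPP(K)$ if $\Pr(\calS\subseteq\calF)=\det K_{\calS\calS}$ for every $\calS\subseteq[m]$.
\end{definition}

We use three standard properties; see \citet{KT12}.
Distinct points are negatively correlated.
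Keeping each point of $\calF$ independently with probability $1/2$ produces a sample of $\DPP(K/2)$.
Finally, if $\|K\|_\op<1$, then $\Pr(\calF=\calS)$ is proportional to $\det G_{\calS\calS}$, where $G=K(\I-K)^{-1}$.

\begin{assumption}\label{ass}
The matrix $\Delta+q\I$ is invertible, i.e., $q>0$ or the connection is non-trivial.
\end{assumption}

Let $\Psi$ be the $n\times m$ matrix with columns $\psi_e=\sqrt{w_e}\,(\Delta+q\I)^{-1/2}b_e$, and put
\begin{equation}\label{eq:KM}
K=\Psi^*\Psi,\quad M=\Psi\Psi^*,\quad \ell(e)=K_{ee}=\|\psi_e\|^2,\quad
\kappa=\|M\|_\op,\quad \deff=\Tr M=\sum_e\ell(e).
\end{equation}
Since $M=\Delta(\Delta+q\I)^{-1}$, this agrees with \eqref{eq:params}, and $\kappa\le1$.
The law $\DPP(K)$ is the one used by \citet{FB22}.
Its samples are MTSFs \citep{Ken11,Ken19}, so they have at most $n$ edges.
It can always be sampled with the algorithm of \citet{HKPV06}, and by cycle popping when all holonomies have nonnegative real part \citep{KK17,FB22}.
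Conjugating \eqref{eq:accurate} by $(\Delta+q\I)^{-1/2}$ shows that $s$ is $\epsilon$-accurate if and only if
\begin{equation}\label{eq:normform}
\Big\|M-\sum_es_e\psi_e\psi_e^*\Big\|_\op\le\epsilon .
\end{equation}
In particular, $s=0$ is $\kappa$-accurate, so only the range $\epsilon\le\kappa$ is of interest.

\section{Statistical guarantees of sparsification with adjusted weights}\label{sec:guarantees}

Throughout this section, $\calF_1,\dots,\calF_t$ are independent samples of $\DPP(K)$, and $\calU$ is their union.

\subsection{Sparsification from a batch of reweighted MTSFs}

\begin{theorem}[Sparsification with a batch of reweighted MTSFs]\label{thm:main}
There is a universal constant $C$ with the following property.
Let Assumption~\ref{ass} hold, and let $\epsilon\in(0,\kappa]$, $\delta\in(0,1)$ and $\eta\in[\sqrt{\epsilon/\kappa},1]$. If
\begin{equation}\label{eq:batch}
t\ge C\left(\frac{\kappa}{\epsilon^2}+\frac{1}{\eta\,\epsilon}\log\frac{4\deff}{\kappa\delta}\right),
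\end{equation}
then, with probability at least $1-\delta$, there is a vector $s$ with $(1-\eta)\hat s\le s\le(1+\eta)\hat s$ such that
\[
(1-\epsilon)(\Delta+q\I)\preceq\Delta_s+q\I\preceq(1+\epsilon)(\Delta+q\I).
\]
In particular, $s$ is nonnegative and supported on $\calU$.
\end{theorem}

The proof relies on Theorem~\ref{thm:deviation} below, which concerns the sums
\begin{equation}\label{eq:SA}
S_A(\xi)=\sum_e\xi_e\,\frac{(\psi_e^*A\psi_e)_+}{\ell(e)},\qquad A\in\calB,\quad \xi\in\R^m_{\ge0}.
\end{equation}
Note that $S_A$ is linear and nondecreasing in $\xi$.

\begin{proof}
Let $\mathcal W=\{s:(1-\eta)\hat s\le s\le(1+\eta)\hat s\}$.
On the event of Theorem~\ref{thm:deviation}, we use its upper bound for $A$ and its lower bound for $-A$.
For every $A\in\calB$, this gives
\begin{align*}
\Tr(AM)=S_A(\ell)-S_{-A}(\ell)
&\le(1+\eta)S_A(\cnt/t)-(1-\eta)S_{-A}(\cnt/t)+\epsilon\\
&=\max_{s\in\mathcal W}\sum_es_e\,\psi_e^*A\psi_e+\epsilon .
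\end{align*}
The sets $\mathcal W$ and $\calB$ are convex and compact.
By the minimax theorem,
\[
\min_{s\in\mathcal W}\Big\|M-\sum_es_e\psi_e\psi_e^*\Big\|_\op
=\max_{A\in\calB}\min_{s\in\mathcal W}\Big(\Tr(AM)-\sum_es_e\,\psi_e^*A\psi_e\Big)\le\epsilon ,
\]
which is \eqref{eq:normform}.
\end{proof}

\begin{remark}[Computing the weights]
Consider the semidefinite program, in at most $tn+1$ variables,
\[
\text{minimize }\epsilon'\quad\text{subject to}\quad s\in\R_{\ge0}^{\calU},\qquad
-\epsilon'(\Delta+q\I)\preceq\Delta_s-\Delta\preceq\epsilon'(\Delta+q\I).
\]
It does not involve the leverage scores.
If \eqref{eq:batch} holds with $\eta=1$, then its minimizers are $\epsilon$-accurate with probability at least $1-\delta$.
The constraints $|s_e-\hat s_e|\le\eta\hat s_e$ are linear and may be added.
\end{remark}

\begin{remark}[Spanning trees and independent edges]
If $q=0$ and the connection is trivial, define $\Psi$ with the pseudo-inverse of $\Delta$.
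Then $\DPP(K)$ is the weighted uniform spanning tree, $\kappa=1$ and $\deff=n-1$, and the proof is unchanged.
Hence $\mathcal O(\epsilon^{-2}+\epsilon^{-1}\log(n/\delta))$ random spanning trees support a $(1\pm\epsilon)$-sparsifier.
By Lemma~\ref{lem:poisson}, Theorem~\ref{thm:main} also holds when the counts $\cnt(e)$ are independent Poisson variables with means $t\ell(e)$.
\end{remark}

\subsection{Optimality of the batch size}\label{sec:lower}

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $\mathcal G$ be $d$-regular with unit weights and any connection, and let Assumption~\ref{ass} hold. Then
\begin{equation}\label{eq:regular}
\frac{d}{d+q}\le\kappa\le\frac{2d}{2d+q},\qquad \frac n2\le\frac{\deff}{\kappa}\le n .
\end{equation}
Let $\delta\le1/2$.
Suppose that, with probability at least $1-\delta$, some $\epsilon$-accurate $s$ is supported on $\calU$.
\begin{itemize}
\item[(i)] If $\epsilon\le\kappa/8$ and $d\ge\kappa^2/\epsilon^2$, then $t\ge\kappa/(64\epsilon^2)$.
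\item[(ii)] If $4\le d+q<1/\epsilon$, then $t\ge\frac{d+q}{4}\log\frac{m}{2\delta}$.
\item[(iii)] Let $\eta\in(0,1/4]$ and $8\le d+q\le\eta/\epsilon$.
If the supposition holds with the further requirement $s\le(1+\eta)\hat s$, then $t\ge\frac{d+q}{32\eta^2}\log\frac{m}{64\delta}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:lower}.
To compare with \eqref{eq:batch}, fix $\kappa_0\in(0,1]$, let $\epsilon/\kappa_0$ and $\delta$ be below a small universal constant, and let $n\ge5\kappa_0^2/\epsilon^2$ be even.
For each $d$, choose $q$ so that $d+q=d/\kappa_0$.
By \eqref{eq:regular}, $\kappa\in[\kappa_0,2\kappa_0]$ and $L$ has the order of $\log(n/\delta)$.
The degree $d=n-1$ in (i) forces $t\gtrsim\kappa/\epsilon^2$, and $d=\lfloor\kappa_0/(2\epsilon)\rfloor$ in (ii) forces $t\gtrsim L/\epsilon$, both for arbitrary weights.
For $8\epsilon/\kappa_0\le\eta\le1/4$, the degree $d=\lfloor\eta\kappa_0/\epsilon\rfloor$ in (iii) forces $t\gtrsim L/(\eta\epsilon)$.
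Thus \eqref{eq:batch} is optimal in this range, up to the value of $C$.
The choice $\eta=8\epsilon/\kappa_0$ also shows that the unadjusted weights $\hat s$ need $t\gtrsim\kappa L/\epsilon^2$.

\section{A relative deviation bound with intrinsic dimension}\label{sec:deviation}

The graph plays no role in this section.
We let $\Psi$ be any complex $n\times m$ matrix with nonzero columns and $\|\Psi\|_\op\le1$.
We keep the notations \eqref{eq:KM} and \eqref{eq:SA}, and we write $D=\deff/\kappa\ge1$ and $L=\log(4D/\delta)$.

\begin{theorem}[Relative deviation bound]\label{thm:deviation}
Let $\epsilon,\delta,\eta$ and $t$ satisfy the conditions of Theorem~\ref{thm:main}, and let $\cnt(e)$ be the number of occurrences of $e$ in $t$ independent samples of $\DPP(K)$.
With probability at least $1-\delta$, for all $A\in\calB$,
\[
(1-\eta)S_A(\cnt/t)-\frac\epsilon2\ \le\ S_A(\ell)\ \le\ (1+\eta)S_A(\cnt/t)+\frac\epsilon2 .
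\]
\end{theorem}

Most of the work goes into the following Gaussian counterpart.

\begin{theorem}[Gaussian bound with an offset]\label{thm:gauss}
Let $u_1,\dots,u_N\in\C^n$ satisfy $\|u_i\|\le1$ and $\sum_iu_iu_i^*\preceq\tau\I$.
Let $g_1,\dots,g_N$ be independent real standard Gaussians, $c\in(0,1]$ and $z\ge0$.
With probability at least $1-e^{-z}$,
\begin{equation}\label{eq:gauss}
\sup_{A\in\calB}\sum_{i=1}^N(g_i-c)\,(u_i^*Au_i)_+
\le C_1\left(\sqrt\tau+\frac{\tau^{1/4}+\log(N+2)+z}{c}\right).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:sup}
Apply \eqref{eq:gauss} to $g$ and to $-g$, and use the minimax theorem as in the proof of Theorem~\ref{thm:main}.
With probability at least $1-2e^{-z}$, some $g'$ with $\max_i|g_i'-g_i|\le c$ makes $\|\sum_ig_i'u_iu_i^*\|_\op$ at most twice the right-hand side of \eqref{eq:gauss}.
For $g'=g$, this norm can be of order $\sqrt{\tau\log n}$.
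\end{remark}

\subsection{Proof outline}

In Section~\ref{sec:lift}, we write $(u_i^*Au_i)_+$ as an average of functions dominated by $\ip{x}{u_i}^2$, for a single vector $x$.
Suppose that upper bounds on the numbers $|\ip{x}{u_i}|$ are fixed in advance.
Gaussian comparison then controls the supremum without any logarithm, and the offset $c$ gives it an exponential tail; this is Section~\ref{sec:block}.
These upper bounds depend on $x$, however.
In Section~\ref{sec:decomposition}, we encode them scale by scale, so that a union bound costs only the second term of \eqref{eq:gauss}.
Treating the scales separately would multiply $\sqrt\tau$ by the square root of their number.
We avoid this loss by regrouping the indices into blocks that span almost orthogonal subspaces.
Section~\ref{sec:proofgauss} concludes the proof of Theorem~\ref{thm:gauss}.
We then pass to Poisson samples in Section~\ref{sec:poisson}, and to DPPs in Section~\ref{sec:coupling}.

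In Sections~\ref{sec:lift} to~\ref{sec:proofgauss}, we assume that the vectors $u_i$ and the matrices $A$ are real, that $N\ge1$, and that
\begin{equation}\label{eq:tau}
\tau\ge2+\log_4N .
\end{equation}
This only affects the value of $C_1$.
Indeed, view $\C^n$ as $\R^{2n}$ with the inner product $\operatorname{Re}(x^*y)$.
The hypotheses on the $u_i$ and the values $u_i^*Au_i$ are preserved, while the multiplicity of each eigenvalue of $A$ is doubled.
The case $N=0$ is trivial.
Finally, adding $2+\log_4N$ to $\tau$ changes the right-hand side of \eqref{eq:gauss} by at most a constant factor.

\subsection{Dominating a quadratic form by a single vector}\label{sec:lift}

For $(y,a,b)\in\R^3$, define
\[
H(y,a,b)=\frac{(a^2-b^2)_+}{a^2+b^2}\,\big(y^2\wedge(a^2+b^2)\big),\qquad H(y,0,0)=0 .
\]
This function is continuous and homogeneous of degree two, and $0\le H\le y^2$.
Moreover,
\begin{equation}\label{eq:lip}
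H\text{ is $2\omega$-Lipschitz on }\{|y|\le\omega\},\quad\text{for every }\omega>0 .
\end{equation}
To see this, write $(a,b)=r(\cos\varphi,\sin\varphi)$, so that $H=(\cos2\varphi)_+(y^2\wedge r^2)$ is locally Lipschitz where $r>0$.
Where $H>0$ and $r<|y|$, the gradient has norm $2r\le2|y|$.
Where $H>0$ and $r>|y|$, its squared norm is $4y^2\cos^22\varphi+4y^4r^{-2}\sin^22\varphi\le4y^2$.
The gradient vanishes almost everywhere on $\{H=0\}$.
This gives \eqref{eq:lip} along segments that avoid the axis $r=0$, hence everywhere by continuity.

Let $\theta=(x,R,R')$, where $x\in\R^n$ and $R,R'$ are real positive semidefinite matrices. Put
\begin{gather*}
y_i=\ip{x}{u_i},\qquad a_i=\ip{u_i}{Ru_i}^{1/2},\qquad b_i=\ip{u_i}{R'u_i}^{1/2},\\
h_i(\theta)=H(y_i,a_i,b_i),\qquad \Sigma_\theta=xx^{\mathsf T}+R+R',\qquad \Theta=\{\theta:\Tr\Sigma_\theta\le1\}.
\end{gather*}

\begin{lemma}\label{lem:lift}
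Let $\gamma_0=\E[g_1^2\wedge1]>0$. For every $v\in\R^N$,
\[
\sup_{A\in\calB}\sum_iv_i\,\ip{u_i}{Au_i}_+\le\frac2{\gamma_0}\,\sup_{\theta\in\Theta}\sum_iv_i\,h_i(\theta).
\]
\end{lemma}

\begin{proof}
Let $Z\ge0$ be the supremum on the right.
By homogeneity, $\sum_iv_ih_i(\theta)\le Z\Tr\Sigma_\theta$ for every $\theta$, whether or not it lies in $\Theta$.
Given $A\in\calB$, let $R$ and $R'$ be its positive and negative parts, and draw $x\sim\mathcal N(0,R+R')$.
Then $y_i\sim\mathcal N(0,a_i^2+b_i^2)$, so that
$\E_xh_i(\theta)=\gamma_0(a_i^2-b_i^2)_+=\gamma_0\ip{u_i}{Au_i}_+$.
Since $\E_x\Tr\Sigma_\theta=2\Tr(R+R')\le2$, the claim follows by averaging over $x$.
\end{proof}

\subsection{A bound for one block}\label{sec:block}

We need two classical Gaussian inequalities.

\begin{fact}[Sudakov--Fernique inequality with equal means; \citealp{Vit00}]\label{fact:SF}
Let $(X_\theta)$ and $(Y_\theta)$ be Gaussian processes on a finite set.
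If $\E X_\theta=\E Y_\theta$ and $\E(X_\theta-X_{\theta'})^2\le\E(Y_\theta-Y_{\theta'})^2$ for all $\theta,\theta'$, then $\E\sup_\theta X_\theta\le\E\sup_\theta Y_\theta$.
\end{fact}

By monotone convergence, Fact~\ref{fact:SF} extends to continuous processes on a separable metric space.

\begin{fact}[Dual transportation inequality; \citealp{Tal96,BG99}]\label{fact:BG}
If $g$ is a standard Gaussian vector and $f$ is Lipschitz, then
$\E\exp\big(\inf_v\{f(g+v)+\|v\|^2/2\}\big)\le\exp\big(\E f(g)\big)$.
\end{fact}

\begin{definition}[Block]
A \emph{block of level $k\ge0$} is a triple $\blk=(\calI,\omega,Q)$, where $\calI\subseteq[N]$, the vector $\omega\in\R^\calI$ has entries in $(0,18\cdot2^{-k}]$, and $Q$ is a real positive definite matrix.
It \emph{covers} $x\in\R^n$ if $|\ip{x}{u_i}|\le\omega_i$ for all $i\in\calI$.
Its \emph{variance} is
\[
V(\blk)=\sum_{i\in\calI}\omega_i^2\,\ip{u_i}{Q^{-1}u_i}.
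\]
\end{definition}

\begin{lemma}\label{lem:block}
Fix a block $\blk$ of level $k$, and let $\lambda>0$ and $z\ge0$.
With probability at least $1-e^{-z}$, every $\theta=(x,R,R')\in\Theta$ such that $\blk$ covers $x$ satisfies
\[
\sum_{i\in\calI}(g_i-c)h_i(\theta)\le\lambda\Tr(Q\Sigma_\theta)+\frac{5V(\blk)}{\lambda}+\frac{162\cdot4^{-k}z}{c}.
\]
\end{lemma}

\begin{proof}
Let $\Theta_\blk$ be the compact set of these $\theta$, and define the Lipschitz function
\[
F(g)=\sup_{\theta\in\Theta_\blk}\Big\{\sum_{i\in\calI}g_ih_i(\theta)-\lambda\Tr(Q\Sigma_\theta)\Big\}.
\]
We first bound its mean.
Let $g',g''$ be independent copies of $g$.
By \eqref{eq:lip} and Fact~\ref{fact:SF},
\[
\E F(g)\le\E\sup_{\theta\in\Theta_\blk}\Big\{2\sum_{i\in\calI}\omega_i(g_iy_i+g_i'a_i+g_i''b_i)-\lambda\Tr(Q\Sigma_\theta)\Big\}.
\]
Drop the constraint $\theta\in\Theta_\blk$, so that the supremum splits into three suprema, over $x$, $R$ and $R'$.
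For $p>0$, maximizing a quadratic function gives
\begin{equation}\label{eq:quadratic}
\E\sup_{x\in\R^n}\Big\{2p\sum_{i\in\calI}\omega_ig_i\ip{x}{u_i}-\lambda\ip{x}{Qx}\Big\}=\frac{p^2V(\blk)}{\lambda}.
\end{equation}
The supremum over $x$ thus contributes $V(\blk)/\lambda$.
For the supremum over $R$, take $p=\sqrt{\pi/2}$.
If $x'\sim\mathcal N(0,R)$, then $a_i=p\,\E|\ip{x'}{u_i}|$ and $\Tr(QR)=\E\ip{x'}{Qx'}$. Hence
\[
\sup_{R\succeq0}\Big\{2\sum_{i\in\calI}\omega_ig_i'a_i-\lambda\Tr(QR)\Big\}
\le\sup_{x'\in\R^n}\Big\{2p\sum_{i\in\calI}\omega_ig_i'|\ip{x'}{u_i}|-\lambda\ip{x'}{Qx'}\Big\}.
\]
By Fact~\ref{fact:SF}, removing the absolute values can only increase the expectation of the right-hand side.
By \eqref{eq:quadratic}, this expectation is at most $\pi V(\blk)/(2\lambda)$.
The same holds for $R'$, and therefore $\E F(g)\le(1+\pi)V(\blk)/\lambda\le5V(\blk)/\lambda$.

We now use the offset.
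Let $\mu=4^kc/162$.
For $\theta\in\Theta_\blk$ and $i\in\calI$, we have $0\le h_i\le\omega_i^2\le324\cdot4^{-k}$, so that $\mu h_i^2/2\le ch_i$.
Bounding an infimum of suprema from below by the supremum of the infima, we get
\begin{align*}
\inf_v\Big\{\mu F(g+v)+\frac{\|v\|^2}{2}\Big\}
&\ge\mu\sup_{\theta\in\Theta_\blk}\Big\{\sum_{i\in\calI}\Big(g_ih_i-\frac{\mu h_i^2}2\Big)-\lambda\Tr(Q\Sigma_\theta)\Big\}\\
&\ge\mu\sup_{\theta\in\Theta_\blk}\Big\{\sum_{i\in\calI}(g_i-c)h_i-\lambda\Tr(Q\Sigma_\theta)\Big\}.
\end{align*}
By Fact~\ref{fact:BG} and Markov's inequality, the last supremum exceeds $\E F(g)+z/\mu$ with probability at most $e^{-z}$.
\end{proof}

\subsection{Decomposition into almost orthogonal blocks}\label{sec:decomposition}

The next lemma is deterministic.
Let $k_\star=\lceil\log_4N\rceil$, so that $k_\star+1\le\tau$ by \eqref{eq:tau}.

\begin{lemma}\label{lem:decomposition}
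There is a finite family of blocks, possibly with repetitions, whose members carry costs $E(\blk)\ge0$ with $\sum_\blk e^{-E(\blk)}\le1$, such that the following holds.
For every $x\in\R^n$ with $\|x\|\le1$, the family contains blocks $\blk_k=(\calI_k,\omega,Q_k)$ of level $k$, for $0\le k\le k_\star+1$, which all cover $x$, whose index sets partition $[N]$, and which satisfy
\[
\text{(a)}\ \sum_kQ_k\preceq19\,\I,\qquad
\text{(b)}\ \sum_kV(\blk_k)\le351\,\tau,\qquad
\text{(c)}\ \sum_k4^{-k}E(\blk_k)\le C_2\big(\log(2N)+\tau^{1/4}\big).
\]
\end{lemma}

\begin{proof}
Let $J=\lceil\frac15\log_4\tau\rceil\ge1$, so that $\tau^{1/5}\le4^J\le4\tau^{1/5}$.
For $k\ge0$, define a coarse and a fine precision,
\[
\alpha_k=2^{-k},\qquad \beta_k=2^{-J(\lfloor k/J\rfloor+1)} .
\]
Then $2^{-J}\alpha_k\le\beta_k\le\alpha_k$.
The sequence $(\beta_k)$ is nonincreasing, and it is constant on each \emph{window} $\{jJ,\dots,jJ+J-1\}$.
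The proof has four steps.

\paragraph*{Step 1: an exploration procedure.}
Fix $x$ with $\|x\|\le1$, and let $y_i=\ip{x}{u_i}$, so that $|y_i|\le1$ and $\sum_iy_i^2\le\tau$.
The procedure maintains a vector $\hat x$, initially $0$, and a status for each index: \emph{free}, \emph{dormant} or \emph{assigned}.
All indices are initially free, and an assigned index stays assigned.

For a set $\calC$ of free indices and a precision $\gamma>0$, the routine $\textsc{Test}(\calC,\gamma)$ is as follows.
As long as some $i\in\calC$ has $|\ip{x-\hat x}{u_i}|>\gamma$, take the smallest such $i$ and update
\[
\hat x\leftarrow\hat x+\gamma\sign\big(\ip{x-\hat x}{u_i}\big)\,u_i .
\]
Then assign every $i\in\calC$ with $|\ip{\hat x}{u_i}|>2\gamma$, and give it the value $\omega_i=|\ip{\hat x}{u_i}|+\gamma$.

Each update decreases $\|x-\hat x\|^2$ by at least $\gamma^2$, so the routine terminates.
At its end, $\ip{\hat x}{u_i}$ is within $\gamma$ of $y_i$ for every $i\in\calC$. Therefore, for $i\in\calC$,
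\begin{equation}\label{eq:test}
\gamma<|y_i|\le\omega_i\le3|y_i|\ \text{ if $i$ gets assigned},\qquad |y_i|\le3\gamma\ \text{ otherwise}.
\end{equation}

Let $P$ denote, at any moment, the orthogonal projector onto the span of the $u_i$ with $i$ assigned.
For $k=0,\dots,k_\star$, \emph{stage $k$} consists of three operations.
\begin{enumerate}
\item If $J$ divides $k$, make all dormant indices free.
\item Run $\textsc{Test}(\calC,\alpha_k)$, where $\calC$ is the set of all free indices.
\item While the set $\calC$ of free indices with $\|Pu_i\|^2\ge1/\tau$ is nonempty, run $\textsc{Test}(\calC,\beta_k)$, and make dormant the elements of $\calC$ that were not assigned.
\end{enumerate}
The loop in operation~3 ends, since each pass removes $\calC$ from the free indices.
Let $\calI_k$ be the set of indices assigned during stage $k$.
Let $P_k$ be the value of $P$ at the end of stage $k$, with $P_k=0$ for $k<0$. Put
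\[
Q_k=P_k-P_{j(k)}+\frac1\tau\I,\qquad
j(k)=\begin{cases}k-16J&\text{if $J$ divides $k$},\\ k-1&\text{otherwise.}\end{cases}
\]
Finally, let $\calI_{k_\star+1}$ consist of the indices that are never assigned, with $\omega_i=3\alpha_{k_\star}$ and $Q_{k_\star+1}=\I$.

\paragraph*{Step 2: these triples are blocks that cover $x$.}
Consider an index $i$ that is not assigned at the end of stage $k$.
Either it was tested in operation~2 of that stage, or it was then dormant, after a test at precision $\beta_k$ earlier in the same window.
In both cases, \eqref{eq:test} gives $|y_i|\le3\alpha_k$.
Hence $\omega_i\le9\alpha_{k-1}=18\cdot2^{-k}$ on $\calI_k$ for $1\le k\le k_\star$.
The bound $\omega_i\le18\cdot2^{-k}$ also holds for $k=0$ and $k=k_\star+1$, and $|y_i|\le\omega_i$ for all $i$.

An index assigned at stage $k$ or earlier has $|y_i|>\beta_k$.
Since $\sum_iy_i^2\le\tau$ and $\sum_iu_iu_i^{\mathsf T}\preceq\tau\I$, we obtain, for $0\le k\le k_\star$,
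\begin{equation}\label{eq:rank}
\sum_{i=1}^N\|P_ku_i\|^2\le\tau\rank P_k\le\tau^2\beta_k^{-2}.
\end{equation}

\paragraph*{Step 3: proof of (a) and (b).}
The increments $P_l-P_{l-1}$ are projectors onto mutually orthogonal subspaces.
Each of them appears in at most $16$ of the matrices $Q_k$ with $J\mid k$ and $k\le k_\star$, and in at most one with $J\nmid k$ and $k\le k_\star$.
The terms $\I/\tau$ add up to at most $\I$, and $Q_{k_\star+1}=\I$. This proves (a).

Let $k\le k_\star$ and $i\in\calI_k$.
Since $u_i$ lies in the range of $P_k$,
\[
\ip{u_i}{Q_k^{-1}u_i}\le1+\tau\|P_{j(k)}u_i\|^2 .
\]
Suppose that $J\nmid k$.
No dormant index is released at stage $k$, so $i$ was free when the loop of stage $k-1$ ended.
Thus $\|P_{k-1}u_i\|^2<1/\tau$, and $V(\blk_k)\le2\sum_{i\in\calI_k}\omega_i^2$.
Suppose now that $J\mid k$, and let $j=k-16J$.
If $j\ge0$, then $\beta_j^{-2}=4^{k-15J}\le4^k\tau^{-3}$, and \eqref{eq:rank} gives
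\[
\tau\sum_{i\in\calI_k}\omega_i^2\|P_ju_i\|^2\le\tau\cdot324\cdot4^{-k}\cdot\tau^2\beta_j^{-2}\le324 .
\]
If $j<0$, this sum vanishes.
So $V(\blk_k)\le\sum_{i\in\calI_k}\omega_i^2+324$ in both cases.
Finally, $V(\blk_{k_\star+1})\le9N4^{-k_\star}\le9$.
By \eqref{eq:test}, the sum of $\omega_i^2$ over all assigned indices is at most $9\tau$.
Altogether, $\sum_kV(\blk_k)\le18\tau+324(k_\star+1)+9\le351\tau$, which is (b).

\paragraph*{Step 4: encoding, and proof of (c).}
In a call to \textsc{Test}, the \emph{count} of $i\in\calC$ is the number of updates along $+u_i$ minus the number along $-u_i$.
Store the counts of operation~2 of stage $k$ in a vector $v_k\in\Z^N$, with zeros for untested indices.

During operation~3 of stage $k$, each index is tested at most once, and each tested index satisfies $\|P_ku_i\|^2\ge1/\tau$.
By \eqref{eq:rank}, at most $N_k=\lfloor\tau^3\beta_k^{-2}\rfloor$ indices are tested.
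List their counts pass after pass, by increasing index within a pass, and pad with zeros to get $v_k'\in\Z^{N_k}$.
Since $\|x-\hat x\|^2$ starts at a value at most $1$ and each update at precision $\gamma$ decreases it by at least $\gamma^2$,
\begin{equation}\label{eq:energy}
\sum_{k=0}^{k_\star}\big(\alpha_k^2\|v_k\|_1+\beta_k^2\|v_k'\|_1\big)\le1 .
\end{equation}

The \emph{record} $(v_l,v_l')_{l\le k}$ allows one to replay stages $0,\dots,k$ without knowing $x$.
Indeed, each set $\calC$ is determined by the current statuses.
Its counts are read from $v_l$, or from the next $|\calC|$ entries of $v_l'$.
They determine the new $\hat x$, and hence the new statuses and the values $\omega_i$.
So the record up to stage $k$ determines $\blk_k$, and the full record also determines $\blk_{k_\star+1}$.

Our family has one member of level $k\le k_\star$ for each record up to stage $k$ that arises from some $x$, and one member of level $k_\star+1$ for each full record.
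It is finite by \eqref{eq:energy}.
Define the costs by $E(\blk_k)=\sum_{l\le k\wedge k_\star}\chi_l$, where
\[
\chi_l=\|v_l\|_1\log(2N)+4\|v_l'\|_1\log\tau+3+\frac{3}{\tau\beta_l^2}.
\]
For $0<p\le1/2$, we have $\sum_{j\in\Z}p^{|j|}=(1+p)/(1-p)\le e^{3p}$.
Using this with $p=1/(2N)$ and $p=\tau^{-4}$,
\[
\sum_{v_l\in\Z^N,\ v_l'\in\Z^{N_l}}e^{-\chi_l}
\le\exp\Big(\frac32+\frac{3N_l}{\tau^4}-3-\frac{3}{\tau\beta_l^2}\Big)\le e^{-3/2}<\frac14 .
\]
Therefore $\sum_\blk e^{-E(\blk)}\le\sum_{k\ge0}4^{-(k+1)}+\frac14\le1$.
Lastly, by $4^{-l}=\alpha_l^2\le4^J\beta_l^2$, by \eqref{eq:energy} and by $k_\star+1\le\tau$,
\[
\sum_{k=0}^{k_\star+1}4^{-k}E(\blk_k)\le\frac43\sum_{l=0}^{k_\star}\alpha_l^2\chi_l
\le\frac43\Big(\log(2N)+4^{J+1}\log\tau+4+3\cdot4^J\Big).
\]
As $4^J\le4\tau^{1/5}$ and $\log\tau\le20\,\tau^{1/20}$, this proves (c).
\end{proof}

\subsection{Proof of the Gaussian bound}\label{sec:proofgauss}

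\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The family of Lemma~\ref{lem:decomposition} does not depend on $g$.
Apply Lemma~\ref{lem:block} to each of its members $\blk$, with $\lambda=\sqrt\tau$ and with $z+E(\blk)$ in place of $z$.
All the resulting bounds hold together with probability at least $1-e^{-z}$.
On this event, take any $\theta=(x,R,R')\in\Theta$.
Since $\|x\|\le1$, we may add up the bounds for the blocks that Lemma~\ref{lem:decomposition} associates with $x$. This gives
\begin{align*}
\sum_{i=1}^N(g_i-c)h_i(\theta)
&\le\sqrt\tau\sum_k\Tr(Q_k\Sigma_\theta)+\frac5{\sqrt\tau}\sum_kV(\blk_k)+\frac{162}c\sum_k4^{-k}\big(E(\blk_k)+z\big)\\
&\le(19+1755)\sqrt\tau+\frac{162}c\Big(C_2\big(\log(2N)+\tau^{1/4}\big)+\frac43z\Big).
\end{align*}
We conclude by Lemma~\ref{lem:lift}, with $v_i=g_i-c$.
\end{proof}

\subsection{A deviation bound for Poisson samples}\label{sec:poisson}

We return to complex vectors.
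We write $\xi\sim\mathrm{Poi}(r\ell)$ when the entries $\xi_e$ are independent Poisson variables with means $r\ell(e)$.

\begin{lemma}\label{lem:poisson}
Let $\zeta\in(0,1]$, $\delta\in(0,1)$ and $\xi\sim\mathrm{Poi}(r\ell)$, where $\nu=r\kappa\ge1$.
With probability at least $1-\delta/8$, for all $A\in\calB$,
\[
|S_A(\xi)-S_A(r\ell)|\le\zeta\big(S_A(\xi)+S_A(r\ell)\big)+C_3\Big(\sqrt\nu+\frac{\nu^{1/4}+L}{\zeta}\Big).
\]
\end{lemma}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi$.
List the points of both samples, with multiplicity and in a uniformly random order, as $e_1,\dots,e_N$.
Set $\sigma_i=1$ if the $i$-th point comes from $\xi$, and $\sigma_i=-1$ otherwise.
Given the list, the $\sigma_i$ are independent uniform signs.
Multiply them by the absolute values of independent standard Gaussians, to obtain variables $g_i$ that are independent standard Gaussians given the list.
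Put $u_i=\psi_{e_i}/\|\psi_{e_i}\|$, $c=\zeta\sqrt{2/\pi}$ and
\[
W_\pm=\sup_{A\in\calB}\sum_{i=1}^N(\pm g_i-c)(u_i^*Au_i)_+ .
\]
Averaging over $\xi'$ and over the $|g_i|$ for a fixed $A\in\calB$, we find
\begin{equation}\label{eq:symm}
\pm\big(S_A(\xi)-S_A(r\ell)\big)-\zeta\big(S_A(\xi)+S_A(r\ell)\big)\le\sqrt{\pi/2}\ \E[W_\pm\mid\xi].
\end{equation}

To apply Theorem~\ref{thm:gauss}, we bound $N$ and $\tau=\|X\|_\op$, where $X=\sum_iu_iu_i^*$.
First, $\E[N+2]=2\nu D+2\le4\nu D$.
Next, independent Hermitian matrices $X_e$ satisfy $\E\Tr\exp(\sum_eX_e)\le\Tr\exp(\sum_e\log\E\exp X_e)$ \citep[Lemma~3.5.1]{Tropp15}.
We take $X_e=(\xi_e+\xi_e')\psi_e\psi_e^*/\ell(e)$.
This is a Poisson multiple of a projector, so that $\log\E\exp X_e=2r(\exp(1)-1)\psi_e\psi_e^*\preceq4r\psi_e\psi_e^*$. Hence
\[
\E e^\tau-1\le\E\Tr(e^X-\I)\le\Tr(e^{4rM}-\I)\le D(e^{4\nu}-1),
\]
where the last step bounds the convex function $x\mapsto e^{4rx}-1$ by its chord on $[0,\kappa]$.
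Thus $\E e^\tau\le De^{4\nu}$.

Let $z\ge0$.
By Markov's inequality, each of the bounds $\tau\le4\nu+\log D+z$ and $\log(N+2)\le\log(4\nu D)+z$ fails with probability at most $e^{-z}$.
Apply Theorem~\ref{thm:gauss} conditionally on the list.
Using $\nu\ge1$, $\log\nu\le4\nu^{1/4}$ and $x^{1/2},x^{1/4}\le1+x$, we get
\[
\Pr(W_\pm>a+bz)\le3e^{-z},\qquad
a=C_4\Big(\sqrt\nu+\frac{\nu^{1/4}+\log D}{\zeta}\Big),\quad b=\frac{C_4}\zeta .
\]
Integrating this tail gives $\E\exp((W_\pm-a)/(2b))\le4$.
By Jensen's inequality, the same bound holds for $\E[W_\pm\mid\xi]$.
So, for each sign, $\E[W_\pm\mid\xi]>a+2b\log(64/\delta)$ has probability at most $\delta/16$.
Together with \eqref{eq:symm}, this proves the lemma.
\end{proof}

\subsection{From Poisson samples to DPPs by a coupling argument}\label{sec:coupling}

Since $S_A$ is nondecreasing, it is enough to place a batch of DPP samples between two Poisson samples.
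This becomes possible after thinning.

\begin{lemma}\label{lem:coupling}
Let $\zeta\in(0,1)$, and let $\cnt'$ be the count vector of $t$ independent samples of $\DPP(K/2)$.
It can be coupled with $\xi^\pm\sim\mathrm{Poi}((1\pm\zeta)t\ell/2)$ so that $\xi^-\le\cnt'\le\xi^+$ with probability at least $1-2t\deff\exp(-\zeta^2t/2)$.
\end{lemma}

\begin{proof}
Let $\calX\sim\DPP(K/2)$.
Then $\Pr(\calX=\calS)$ is proportional to $\det G_{\calS\calS}$, where $G=K(2\I-K)^{-1}$ satisfies $0\preceq G\preceq K$.
By the Hadamard--Fischer inequality,
\[
\Pr(\calX=\calS\cup\{e\})\le G_{ee}\Pr(\calX=\calS)\le\ell(e)\Pr(\calX=\calS)\qquad\text{for }e\notin\calS .
\]
Sum this over the sets $\calS$ with a given intersection with $[e-1]$.
The conditional probability $p_e=\Pr(e\in\calX\mid\calX\cap[e-1])$ thus satisfies $p_e\le\ell(e)(1-p_e)$.

Give each $e\in\calX$ an independent uniform time in $(e-1,e)$.
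This defines a point process on $(0,m)$.
At a time $x\in(e-1,e)$, its conditional intensity given the past is
\[
\lambda(x)=\frac{p_e}{1-p_e(x-e+1)}
\]
if no point has occurred in $(e-1,x)$, and $\lambda(x)=0$ otherwise.
Hence $0\le\lambda(x)\le\ell(e)$ and $\E\lambda(x)=\E p_e=\ell(e)/2$.

We build $t$ independent copies of this process by Poisson embedding.
Take a unit-rate Poisson process $\mathcal P$ on $\bigcup_e(e-1,e)\times(0,t\ell(e)]$, and scan its points $(x,v)$ by increasing $x$.
Let $\lambda_j(x)$ be the above intensity, computed from the points given to copy $j$ strictly before time $x$.
Give the point to copy $j$ if $\sum_{i<j}\lambda_i(x)<v\le\sum_{i\le j}\lambda_i(x)$, and discard it if $v>\Lambda(x)=\sum_{j\le t}\lambda_j(x)$.
The resulting marked process has conditional intensities $\lambda_1,\dots,\lambda_t$, and conditional intensities determine the law \citep[Sections~7.3 and~7.5]{DVJ03}.
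So the $t$ copies are independent and have the required distribution.

Let $\xi_e^\pm$ be the number of points of $\mathcal P$ in $(e-1,e)\times(0,(1\pm\zeta)t\ell(e)/2]$.
Call a time $x\in(e-1,e)$ \emph{bad} if $|\Lambda(x)-t\ell(e)/2|>\zeta t\ell(e)/2$.
If no point of $\mathcal P$ occurs at a bad time, then $\xi^-\le\cnt'\le\xi^+$.
For a fixed $x$, the variables $\lambda_j(x)/\ell(e)$ are independent, lie in $[0,1]$ and have mean $1/2$.
By Hoeffding's inequality, $x$ is bad with probability at most $2\exp(-\zeta^2t/2)$.
Whether $x$ is bad depends only on the points of $\mathcal P$ strictly before $x$.
The expected number of points at bad times is therefore
\[
\sum_et\ell(e)\int_{e-1}^e\Pr(x\text{ is bad})\,\mathrm dx\le2t\deff\exp(-\zeta^2t/2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deviation}]
Let $\zeta=\eta/5$.
By \eqref{eq:batch} and the range of $\eta$,
\begin{equation}\label{eq:range}
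1\ge\eta^2\ge\frac\epsilon\kappa\ge\sqrt{\frac{C}{\kappa t}} .
\end{equation}
Colour each point of each of the $t$ samples with an independent fair coin.
This splits $\cnt$ into two halves $\cnt'+\cnt''$, each distributed as in Lemma~\ref{lem:coupling}.
For each half, apply Lemma~\ref{lem:coupling}, and then Lemma~\ref{lem:poisson} to $\xi^+$ and to $\xi^-$.
This is allowed because $(1\pm\zeta)t\kappa/2\ge2C/5\ge1$.
The total failure probability is at most
\[
\frac\delta2+4t\deff\exp(-\eta^2t/50).
\]
The second term is at most $\delta/2$ provided that $\eta^2t/50\ge L+\log(2\kappa t)$.
This holds when $C$ is large enough.
Indeed, $\eta^2t\ge CL\eta/\epsilon\ge CL$ by \eqref{eq:batch}, and $\eta^2t\ge\sqrt{C\kappa t}$ by \eqref{eq:range} and $\kappa\le1$.

Outside the failure event, for all $A\in\calB$, the first half satisfies
\[
(1-\zeta)S_A(\cnt')\le(1+\zeta)^2\,\frac t2S_A(\ell)+\rho,\qquad
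(1-\zeta)^2\,\frac t2S_A(\ell)\le(1+\zeta)S_A(\cnt')+\rho,
\]
where $\rho=5C_3\big(\sqrt{\kappa t}+((\kappa t)^{1/4}+L)/\eta\big)$, and so does the second half.
Adding the two halves and using $\zeta\le1/5$, we get
\[
\frac{1-\zeta}{(1+\zeta)^2}\,S_A(\cnt/t)-\frac{2\rho}t\le S_A(\ell)\le\frac{1+\zeta}{(1-\zeta)^2}\,S_A(\cnt/t)+\frac{4\rho}t .
\]
The first fraction is at least $1-5\zeta=1-\eta$, and the second is at most $1+5\zeta=1+\eta$.
Finally, \eqref{eq:range} gives $(\kappa t)^{1/4}/\eta\le\sqrt{\kappa t}$. Hence
\[
\frac\rho t\le5C_3\Big(2\sqrt{\frac\kappa t}+\frac L{\eta t}\Big)\le5C_3\Big(\frac2{\sqrt C}+\frac1C\Big)\epsilon\le\frac\epsilon8
\]
for $C$ large enough, which proves the theorem.
\end{proof}

\section{Discussion}

Up to universal constants, and in the range described in Section~\ref{sec:lower}, the worst-case number of independent MTSFs needed to support a sparsifier of $\Delta+q\I$ is $\kappa/\epsilon^2+L/\epsilon$.
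The two terms have separate causes.
The first reflects the number of edges that any sparsifier of a dense graph must have.
The second is the time needed to see every edge of a regular graph whose leverage scores are of order $\epsilon$.
The larger cost $\kappa L/\epsilon^2$ of the unbiased weights comes from fluctuations of the edge counts, which a small adjustment corrects.

Three questions remain.
The first is whether the adjusted weights can be computed in nearly linear time.
The second is whether \eqref{eq:batch} suffices down to $\eta$ of order $\epsilon/\kappa$, where it meets \eqref{eq:old}; the main obstacle in our proof is the term $\tau^{1/4}$ in \eqref{eq:gauss}.
The third is whether a similar guarantee holds for the capped, non-determinantal distribution that \citet{FB22} sample when some cycles are strongly inconsistent.

\appendix

\section{Deferred proof of Proposition~\ref{prop:lower}}\label{app:lower}

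Part (i) adapts to our setting the known $\Omega(n/\epsilon^2)$ bounds on the size of a sparsifier \citep{BSS12,ST18,Bartel26}.
Parts (ii) and (iii) are in the spirit of the lower bounds of \citet{FHHP11} and \citet{KS18}.

\paragraph*{Proof of \eqref{eq:regular}.}
The diagonal entries of $\Delta$ equal $d$, so $\Tr\Delta=nd$, and its largest eigenvalue $\lambda_{\max}$ lies in $[d,2d]$.
This gives the bounds on $\kappa=\lambda_{\max}/(\lambda_{\max}+q)$, as well as $n\kappa\ge\deff\ge nd/(\lambda_{\max}+q)\ge n\kappa/2$.
By concavity, we also have $\deff\le nd/(d+q)$.
Since $m=nd/2$, the mean leverage score is at most $2/(d+q)$.

\paragraph*{Proof of (i).}
Let $s$ be $\epsilon$-accurate and supported on $\calU$, and put $\gamma=2\epsilon/\kappa\le1/4$.
By \eqref{eq:regular}, $\|\Delta_s-\Delta\|_\op\le\epsilon(2d+q)\le\gamma d$.
Considering the trace and the Frobenius norm of $\Delta_s-\Delta$, we get
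\[
2\sum_{e\in\calU}s_e\ge\frac34nd,\qquad 2\sum_{e\in\calU}(s_e-1)^2\le n\gamma^2d^2 .
\]
If $|\calU|\le nd/8$, then $\sum_{e\in\calU}(s_e-1)\ge nd/4$, and the Cauchy--Schwarz inequality gives $|\calU|\ge n/(8\gamma^2)$.
If $|\calU|>nd/8$, the same bound holds because $d\ge\gamma^{-2}$.
It thus holds with probability at least $1/2$, so that $n/(16\gamma^2)\le\E|\calU|\le t\deff\le tn\kappa$. This is (i).

\paragraph*{Two observations.}
First, if $s$ is $\epsilon$-accurate, then $|x^*(\Delta_s-\Delta)y|^2\le\epsilon^2\,x^*(\Delta+q\I)x\;y^*(\Delta+q\I)y$ for all $x,y$.
Taking the basis vectors of the two endpoints of an edge $e$, we get
\begin{equation}\label{eq:entry}
|s_e-1|\le\epsilon(d+q).
\end{equation}

Second, fix thresholds $x_e$, and let $Z$ be the number of edges with $\cnt(e)\le x_e$.
The indicators of two distinct edges in one forest are negatively correlated, hence negatively quadrant dependent.
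This property passes to sums of independent pairs \citep{Leh66}, which means that the events $\{\cnt(e)\le x_e\}$ are pairwise negatively correlated.
Hence $\E Z^2\le\E Z+(\E Z)^2$, and $\Pr(Z>0)\ge\E Z/(1+\E Z)$ by the Cauchy--Schwarz inequality.
Consequently, if $\Pr(Z>0)\le\delta\le1/2$, then $\E Z\le2\delta$.

\paragraph*{Proof of (ii).}
By \eqref{eq:entry}, an $\epsilon$-accurate $s$ has no zero entry.
The second observation thus applies with $x_e=0$.
By Jensen's inequality and $2/(d+q)\le1/2$,
\[
2\delta\ge\sum_e(1-\ell(e))^t\ge m\Big(1-\frac2{d+q}\Big)^t\ge m\exp\Big(-\frac{4t}{d+q}\Big).
\]

\paragraph*{Proof of (iii).}
If $s$ is $\epsilon$-accurate and $s\le(1+\eta)\hat s$, then \eqref{eq:entry} gives $\hat s_e\ge(1-\eta)/(1+\eta)>1-2\eta$ for all $e$.
The second observation thus applies with $x_e=(1-2\eta)t\ell(e)$.
At least $m/2$ edges have $p=\ell(e)\le4/(d+q)\le1/2$.
Fix one of them, and let $p'=(1-2\eta)p$.

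A binomial variable with $t$ trials and success probability larger than $1/t$ is at least its mean with probability larger than $1/4$ \citep{GM14}.
Applying this to the number of failures gives $\Pr(\mathrm{Bin}(t,p')\le tp')\ge1/4$ for $t\ge2$, and this bound is immediate for $t=1$.
The density of $\mathrm{Bin}(t,p')$ with respect to $\mathrm{Bin}(t,p)$ has second moment $(1+4\eta^2p/(1-p))^t\le\exp(8\eta^2pt)$.
Since $\cnt(e)\sim\mathrm{Bin}(t,p)$, the Cauchy--Schwarz inequality yields $\Pr(\cnt(e)\le x_e)\ge\frac1{16}\exp(-8\eta^2pt)$.
Summing over these edges,
\[
2\delta\ge\frac m{32}\exp\Big(-\frac{32\eta^2t}{d+q}\Big),
\]
which is (iii). \qed

\begin{thebibliography}{99}\small

\bibitem[Bartel(2026)]{Bartel26}
F.~Bartel. Required number of points in $L_2$ Marcinkiewicz--Zygmund inequalities. arXiv:2608.25886, 2026.

\bibitem[Batson et~al.(2012)]{BSS12}
J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

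\bibitem[Bobkov and G\"otze(1999)]{BG99}
S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.

\bibitem[Br\'emaud and Massouli\'e(1996)]{BM96}
P.~Br\'emaud and L.~Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.}, 24, 1996.

\bibitem[Daley and Vere-Jones(2003)]{DVJ03}
D.~J. Daley and D.~Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, volume~I. Springer, second edition, 2003.

\bibitem[Ercan(2026)]{Ercan26}
E.~Ercan. Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids. arXiv:2611.00626, 2026.

\bibitem[Fanuel and Bardenet(2022)]{FB22}
M.~Fanuel and R.~Bardenet. Sparsification of the regularized magnetic Laplacian with multi-type spanning forests. arXiv:2208.14797, 2022.

\bibitem[Fung et~al.(2011)]{FHHP11}
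W.~S. Fung, R.~Hariharan, N.~J.~A. Harvey, and D.~Panigrahi. A general framework for graph sparsification. In \emph{STOC}, 2011.

\bibitem[Greenberg and Mohri(2014)]{GM14}
S.~Greenberg and M.~Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. \emph{Statist. Probab. Lett.}, 86, 2014.

\bibitem[Hough et~al.(2006)]{HKPV06}
J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.}, 3, 2006.

\bibitem[Kassel and Kenyon(2017)]{KK17}
A.~Kassel and R.~Kenyon. Random curves on surfaces induced from the Laplacian determinant. \emph{Ann. Probab.}, 45, 2017.

\bibitem[Kaufman et~al.(2022)]{KKS22}
T.~Kaufman, R.~Kyng, and F.~Sold\`a. Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. In \emph{SODA}, 2022.

\bibitem[Kenyon(2011)]{Ken11}
R.~Kenyon. Spanning forests and the vector bundle Laplacian. \emph{Ann. Probab.}, 39, 2011.

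\bibitem[Kenyon(2019)]{Ken19}
R.~Kenyon. Determinantal spanning forests on planar graphs. \emph{Ann. Probab.}, 47, 2019.

\bibitem[Kleitman and Winston(1982)]{KW82}
D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41, 1982.

\bibitem[Kulesza and Taskar(2012)]{KT12}
A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 5, 2012.

\bibitem[Kyng and Song(2018)]{KS18}
R.~Kyng and Z.~Song. A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. In \emph{FOCS}, 2018.

\bibitem[Lee and Sun(2017)]{LS17}
Y.~T. Lee and H.~Sun. An SDP-based algorithm for linear-sized spectral sparsification. In \emph{STOC}, 2017.

\bibitem[Lehmann(1966)]{Leh66}
E.~L. Lehmann. Some concepts of dependence. \emph{Ann. Math. Statist.}, 37, 1966.

\bibitem[Li et~al.(2001)]{LLS01}
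Y.~Li, P.~M. Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.}, 62, 2001.

\bibitem[Liang et~al.(2015)]{LRS15}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.

\bibitem[M\'esz\'aros and Peled(2026)]{MP26}
A.~M\'esz\'aros and Y.~Peled. Product approximations for uniform spanning trees and determinantal processes. arXiv:2610.11554, 2026.

\bibitem[Novikoff(1962)]{Nov62}
A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Reis and Rothvoss(2020)]{RR20}
V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In \emph{SODA}, 2020.

\bibitem[Spielman and Srivastava(2011)]{SS11}
D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40, 2011.

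\bibitem[Srivastava and Trevisan(2018)]{ST18}
N.~Srivastava and L.~Trevisan. An Alon--Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. In \emph{SODA}, 2018.

\bibitem[Talagrand(1990)]{Tal90}
M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 108, 1990.

\bibitem[Talagrand(1996)]{Tal96}
M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem[Talagrand(2014)]{Tal14}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem[Tropp(2015)]{Tropp15}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem[Vitale(1996)]{Vit96}
R.~A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.}, 24, 1996.

\bibitem[Vitale(2000)]{Vit00}
R.~A. Vitale. Some comparisons for Gaussian processes. \emph{Proc. Amer. Math. Soc.}, 128, 2000.

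\bibitem[Zhang(2002)]{Zhang02}
T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.}, 2, 2002.

\end{thebibliography}

\end{document}
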